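# The Laws of Algebraic Conditional Independence up to Equivalence of Fixpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heyninck's algebraic conditional independence is a property of an operator, and two operators with the same fixpoints can have different independencies. We say that a monotone operator on a finite product lattice *admits* an independence if some monotone operator with the same fixpoints satisfies it. We ask which admitted independencies imply which others. We characterise admitted independencies by a commutation property of congruences on the lattice of fixpoints, and derive a sound and complete criterion for implication. In contrast to the probabilistic and relational cases, implication is decidable, with no bound on the conditioning sets or on the sizes of the finite lattices. It is hyper-Ackermann-complete in general, and polynomial when every premise mentions all components. The same laws hold for normal logic programs compared by their four-valued stable fixpoints.

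## 1 Introduction

Much of the usefulness of conditional independence comes from its laws, which let us infer new independencies from known ones (Pearl 1988). Unfortunately, these laws are algorithmically out of reach in the two classical settings. Implication between independence statements is undecidable for relations (Herrmann 1995) and for probability distributions (Li 2023; Kühne and Yashfe 2022).

Heyninck (2024) introduced a notion of conditional independence for operators on product lattices. It splits the search for fixpoints into smaller searches, and applies to logic programs through approximation fixpoint theory. He also observed that it lacks some familiar laws, such as weak union.

This notion depends on the operator, while the intended meaning of an operator is usually its set of fixpoints. A program without any useful independence may be equivalent to one that has them, and different rewritings may expose different ones. This suggests the following question.

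> Suppose that each of several independencies can be exposed by some rewriting that preserves the fixpoints. Which further independencies can then be exposed?

We answer it for monotone operators on finite lattices. Our contributions are the following.

(1) A characterisation of the independencies that rewriting can expose, in terms of the fixpoints alone (Proposition 1).

(2) A sound and complete criterion for implication between them (Proposition 2). Part of the criterion also solves the implication problem for embedded multivalued dependencies over relations closed under a majority operation (Corollary 1).

(3) A decision procedure for arbitrary statements, a matching hyper-Ackermannian lower bound, and a polynomial algorithm for premises that mention all components (Propositions 3–5).

(4) A transfer of these results to normal logic programs, compared by their four-valued stable fixpoints (Propositions 6 and 7).

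**Outline of the Paper:** Section 2 fixes notation. Section 3 characterises independence up to equivalence, Section 4 determines its laws, and Section 5 their complexity. Section 6 treats logic programs. Sections 7 and 8 discuss related work and open questions.

## 2 Background and Preliminaries

We recall logic programs, independence for operators, and two facts on preorders. All lattices in this paper are finite.

### 2.1 Logic Programming

A normal logic program $\mathcal P$ over a finite set of atoms consists of rules $p\leftarrow p_1,\dots,p_n,\mathrm{not}\,q_1,\dots,\mathrm{not}\,q_m$. For sets of atoms $x,y$, let $\mathcal{IC}^l_{\mathcal P}(x,y)$ be the set of heads of the rules with all $p_j\in x$ and all $q_j\notin y$. Put
$$IC_{\mathcal P}(x)=\mathcal{IC}^l_{\mathcal P}(x,x),\qquad \mathcal{IC}_{\mathcal P}(x,y)=\big(\mathcal{IC}^l_{\mathcal P}(x,y),\mathcal{IC}^l_{\mathcal P}(y,x)\big).$$
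The map $\gamma_{\mathcal P}(y)=\mathrm{lfp}\,\mathcal{IC}^l_{\mathcal P}(\cdot,y)$ is antimonotone. The *stable fixpoints* of $\mathcal P$ are the pairs $(x,y)$ with $x=\gamma_{\mathcal P}(y)$ and $y=\gamma_{\mathcal P}(x)$ (Denecker, Marek and Truszczyński 2000). They are four-valued: we do not require $x\subseteq y$.

### 2.2 Lattices and Conditional Independence

Let $I$ be a finite nonempty index set and $\mathcal L=\bigotimes_{i\in I}\mathcal L_i$ a product lattice with operations $\sqcup,\sqcap$. For $X\subseteq I$, write $x\le_X y$ if $x_i\le y_i$ for all $i\in X$, and $x=_X y$ if $x_i=y_i$ for all $i\in X$. We write $XY$ for $X\cup Y$, and $i$ for $\{i\}$.

A set $X$ is *closed* for an operator $O$ on $\mathcal L$ if $x=_X y$ implies $O(x)=_X O(y)$. Unions of closed sets are closed. So are intersections, because $x=_{X\cap Y}y$ yields some $w$ with $x=_X w=_Y y$.

**Definition 1.** A *statement* $A\perp B\mid C$ consists of three pairwise disjoint, possibly empty, subsets of $I$. It is *saturated* if $ABC=I$. An operator *satisfies* it if $AC$ and $BC$ are closed.

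For saturated statements this is Heyninck's definition, with conditional pivot $C$. In general it says that $O$ restricts to an operator on the components in $ABC$, and that the restriction has the independence. Such statements label the nodes of his conditional independence trees.

The fixpoints of a monotone operator form a lattice $F$ under the order of $\mathcal L$ (Tarski 1955). We denote its operations by $\vee,\wedge$; they may differ from $\sqcup,\sqcap$. Conversely, let $F\subseteq\mathcal L$ be a lattice under the induced order. For $X\subseteq I$ define
$$r_X(x)=\bigwedge\{f\in F\mid x\le_X f\}.$$
This map from $\mathcal L$ to $F$ is monotone and depends only on the components in $X$. The fixpoints of $r_I$ are exactly the elements of $F$, so every such $F$ is the fixpoint set of a monotone operator.

### 2.3 Compatible Preorders

A preorder $\sqsubseteq$ on a lattice $K$ is *compatible* if it contains $\le$, and $x\sqsubseteq y$ implies both $x\vee z\sqsubseteq y\vee z$ and $x\wedge z\sqsubseteq y\wedge z$. The associated equivalence $\equiv$ is then a lattice congruence. Intersections of compatible preorders are compatible, and so is the transitive closure of a nonempty union.

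An *interior map* is a map $\ell:K\to K$ that preserves joins, including the empty one, and satisfies $\ell x\le x$ and $\ell\ell x=\ell x$. Maps are compared pointwise. The following correspondence is folklore.

**Lemma 1.** *The condition $x\sqsubseteq y\iff \ell x\le y$ matches compatible preorders with interior maps, and intersections of preorders with pointwise joins of maps. For each compatible preorder there is also a monotone map $g$ with $x\sqsubseteq y\iff x\le gy$. The $\equiv$-class of $x$ is the interval $[\ell x,gx]$.*

*Proof.* Let $\sqsubseteq$ be compatible. The set $\{y\mid x\sqsubseteq y\}$ contains $x$, is upward closed, and is closed under meets. Let $\ell x$ be its least element, and define $g$ dually. Then $\ell$ is left adjoint to $g$, so it preserves joins. From $x\sqsubseteq\ell x\sqsubseteq\ell\ell x$ we get $\ell\ell x=\ell x$.

Conversely, let $\ell$ be an interior map. The relation $\ell x\le y$ contains $\le$ and is transitive by idempotence. If $\ell x\le y$, then $\ell(x\vee z)=\ell x\vee\ell z\le y\vee z$ and $\ell(x\wedge z)\le\ell x\wedge\ell z\le y\wedge z$. The remaining claims follow directly from the two equivalences. ∎

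Commutation of congruences can be expressed by inequalities between interior maps.

**Lemma 2.** *For compatible preorders $\sqsubseteq_1,\sqsubseteq_2,\sqsubseteq_3$, the following are equivalent:*

1. *whenever $x\equiv_3 y$, there is $z$ with $x\equiv_1 z\equiv_2 y$;*
2. *$\ell_1\ell_2\le\ell_3$ and $\ell_2\ell_1\le\ell_3$.*

*In that case one can take $z=\ell_1x\vee\ell_2y$.*

*Proof.* Assume 1, and choose $z$ with $x\equiv_1z\equiv_2\ell_3x$. Then $\ell_1x\le z$, so $\ell_2\ell_1x\le\ell_2z\le\ell_3x$. The pair $(\ell_3x,x)$ gives the other inequality.

Assume 2, let $x\equiv_3y$, and put $z=\ell_1x\vee\ell_2y$. Then $\ell_1x\le z$ and $\ell_1z=\ell_1x\vee\ell_1\ell_2y\le x\vee\ell_3y=x$. Hence $x\equiv_1z$, and symmetrically $z\equiv_2y$. ∎

## 3 Conditional Independence up to Equivalence

We now make independence a property of the fixpoints.

**Definition 2.** A monotone operator on $\mathcal L$ *admits* a statement if some monotone operator on $\mathcal L$ with the same fixpoints satisfies it.

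**Example 1.** Let an infection persist and spread along a chain:
$$\mathcal P=\{p_i\leftarrow p_i\mid 1\le i\le n\}\cup\{p_{i+1}\leftarrow p_i\mid 1\le i<n\}.$$
Take one component per atom. The fixpoints of $IC_{\mathcal P}$ are the final segments of $p_1,\dots,p_n$. Its closed sets are the initial segments, so it satisfies no statement with both $A$ and $B$ nonempty.

Fix $k$, and replace the rules for $p_1,\dots,p_k$ by $p_k\leftarrow p_k$ and the rules $p_i\leftarrow p_i,p_{i+1}$ for $i<k$. The fixpoints are unchanged, and the new operator satisfies $\{1,\dots,k-1\}\perp\{k+1,\dots,n\}\mid k$. So $IC_{\mathcal P}$ admits this statement for every $k$.

Two conditions on the fixpoints decide whether such a rewriting exists.

**Definition 3.** Let $F$ be the fixpoint lattice of a monotone operator. A set $X\subseteq I$ is *autonomous* if $\le_X$ is a compatible preorder on $F$.

A set $F$ of $I$-tuples has the *exchange property* for $A\perp B\mid C$ if, for all $x,y\in F$ with $x=_Cy$, there is $z\in F$ with $x=_{AC}z=_{BC}y$.

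Autonomy of $X$ says that restriction to $X$ is a lattice homomorphism from $F$ onto its image, ordered componentwise. The exchange property is the embedded multivalued dependency of database theory (Fagin 1977). For autonomous sets, it says that the congruences $=_{AC}$ and $=_{BC}$ commute, with product $=_C$.

**Proposition 1.** *A monotone operator with fixpoint lattice $F$ admits $A\perp B\mid C$ iff $C$, $AC$ and $BC$ are autonomous and $F$ has the exchange property for the statement. In that case the statement is satisfied by a monotone map $R:\mathcal L\to F$ that is the identity on $F$.*

*Proof.* For the $\Rightarrow$-direction, we may assume that the operator $O$ itself satisfies the statement. Let $X$ be closed. If $x\le_Xy$, then $O(x)=_XO(x\sqcap y)\le O(y)$, so $O$ preserves $\le_X$. For $x,z\in F$ and $m=|\mathcal L|$ we have
$$x\vee z=O^m(x\sqcup z),\qquad x\wedge z=O^m(x\sqcap z).$$
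Thus $X$ is autonomous. This applies to $AC$, $BC$ and their intersection $C$.

Now let $x,y\in F$ with $x=_Cy$. Let $w$ agree with $x$ on $AC$ and with $y$ on $B$, and let its other components be least. Closedness gives $O(w)=_{ABC}w$, and hence $w\le O(w)$. The iterates of $w$ increase to a fixpoint that still agrees with $w$ on $ABC$. This is the required $z$.

For the $\Leftarrow$-direction, put $X=AC$, $Y=BC$ and $J=XY$. For an autonomous set $Z$, let $\ell_Z,g_Z$ be the maps of Lemma 1. The set $J$ is autonomous, with $\ell_J=\ell_X\vee\ell_Y$. For $f,f'\in F$ define
$$\kappa_Z(f,f')=(f\vee\ell_Zf')\wedge g_Zf'.$$
This is monotone in both arguments. By Lemma 1, $\kappa_Z(f,f')=_Zf'$ always holds, and $\kappa_Z(f,f')=f$ whenever $f=_Zf'$. For $x\in\mathcal L$ let
$$a=\kappa_C(r_Xx,r_Cx),\quad b=\kappa_C(r_Yx,r_Cx),\quad z=\ell_Xa\vee\ell_Yb,\quad R(x)=\kappa_J(r_Ix,z).$$
Then $R$ is monotone and maps into $F$.

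Since $a=_Cb$, Lemma 2 gives $z=_Xa$ and $z=_Yb$. Hence $R(x)=_Xa$ and $R(x)=_Yb$. The element $a$ depends only on the components of $x$ in $X$, and $b$ only on those in $Y$. So $R$ satisfies the statement.

Finally, let $x\in F$. Then $r_Zx=\ell_Zx=_Zx$ for every autonomous $Z$. Hence $a=\ell_Xx$, $b=\ell_Yx$, $z=\ell_Jx$ and $R(x)=x$. The fixpoints of $R$ are therefore exactly $F$. ∎

In general, no single rewriting exposes all admitted statements. In Example 1, suppose one equivalent monotone operator had both $k$ and $k'$ as pivots, where $k<k'$. It would satisfy $k\perp k'\mid\emptyset$. The exchange property would then give a fixpoint containing $p_k$ but not $p_{k'}$, which does not exist.

## 4 The Implication Problem

We turn to the laws of admitted statements.

**Definition 4.** Let $\Sigma$ be a set of statements over $I$, called *premises*, and let $\sigma$ be a statement. We write $\Sigma\models\sigma$ if every monotone operator that admits all premises also admits $\sigma$. Here the operator ranges over all products of finite lattices indexed by $I$.

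Different premises may be witnessed by different rewritings. Our criterion has one part for autonomy and one for the exchange property.

**Definition 5.** Let $\mathcal S$ consist of $I$ and the sets $C$, $AC$, $BC$ for all premises $A\perp B\mid C$.

- A set $T\subseteq I$ is *connected* if, for each premise $A\perp B\mid C$, it meets $C$ whenever it meets both $A$ and $B$.
- A set $Z\subseteq I$ is *anchored* if, for every connected $T$ that meets $Z$, there is $X\in\mathcal S$ with $\emptyset\ne X\cap T\subseteq Z$.

Members of $\mathcal S$ are anchored, and so are unions of anchored sets.

**Definition 6.** For $D\subseteq I$, let $W(\Sigma,D)$ be the least set $W$ of words over $I$ such that, for all words $u,v$:

- **(W1)** every letter of $D$ is in $W$;
- **(W2)** if $uv\in W$, then $uiv\in W$ for every $i\in I$;
- **(W3)** if $i\in I$ and $uiiv\in W$, then $uiv\in W$;
- **(W4)** if $A\perp B\mid C$ is a premise and $ucv\in W$ for all $c\in C$, then $uabv\in W$ and $ubav\in W$ for all $a\in A$ and $b\in B$.

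By the symmetry of these rules, $W(\Sigma,D)$ is closed under reversal. We can now state our central result.

**Proposition 2.** *$\Sigma\models A_0\perp B_0\mid C_0$ iff both of the following hold:*

*(a) the sets $C_0$, $A_0C_0$ and $B_0C_0$ are anchored;*

*(b) $ab\in W(\Sigma,C_0)$ for all $a\in A_0$ and $b\in B_0$.*

*Proof.* Write $W=W(\Sigma,C_0)$.

**Sufficiency.** Let $F$ be the fixpoint lattice of an operator that admits all premises. By Proposition 1, every $X\in\mathcal S$ is autonomous. For $i\in I$, let $\sqsubseteq_i$ be the transitive closure of the union of the preorders $\le_X$ on $F$ with $i\in X\in\mathcal S$. It is compatible and contained in $\le_i$.

For $Z\subseteq I$, let $\sqsubseteq_Z$ be the intersection of the $\sqsubseteq_i$ with $i\in Z$. Throughout this part, $\ell_Z$ and $g_Z$ denote the maps of $\sqsubseteq_Z$, so that $\ell_Z=\bigvee_{i\in Z}\ell_i$. For $X\in\mathcal S$ we have ${\le_X}\subseteq{\sqsubseteq_X}\subseteq{\le_X}$, so the two coincide. Proposition 1 and Lemma 2 therefore give, for each premise $A\perp B\mid C$,
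$$\ell_a\ell_b\le\ell_C\quad\text{and}\quad\ell_b\ell_a\le\ell_C\qquad(a\in A,\ b\in B).\tag{1}$$

*Claim: if $Z$ is anchored, then $\le_Z$ equals $\sqsubseteq_Z$.*

Suppose that $x\le_Zy$ but $x\not\sqsubseteq_Zy$. Put $y'=g_Zy$, so that $x\not\le y'$. Choose $x'\le x$ in $F$ minimal with $x'\not\le y'$. Then $x'\le x\le_Zy\le y'$, so $x'\le_Zy'$.

Let $T=\{i\mid\ell_ix'=x'\}$. By minimality of $x'$,
$$x'\sqsubseteq_iy'\iff\ell_ix'\le y'\iff i\notin T.\tag{2}$$
The set $T$ meets $Z$. Otherwise $x'\sqsubseteq_Zy'\sqsubseteq_Zy$, which gives $x'\le y'$.

The set $T$ is also connected. Take a premise with $a\in A\cap T$ and $b\in B\cap T$. By (1), $x'=\ell_a\ell_bx'\le\bigvee_{c\in C}\ell_cx'$. If $C$ missed $T$, this join would be below $y'$ by (2).

Since $Z$ is anchored, there is $X\in\mathcal S$ with $\emptyset\neq X\cap T\subseteq Z$. We have $x'\le_iy'$ for $i\in X\cap T$ because $i\in Z$, and for $i\in X\setminus T$ by (2). So $x'\le_Xy'$, and hence $x'\sqsubseteq_Xy'$. As $X$ meets $T$, this contradicts (2). The claim follows.

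By (a) and the claim, $C_0$, $A_0C_0$ and $B_0C_0$ are autonomous. For a word $w=i_1\cdots i_m$, let $\ell_w=\ell_{i_1}\cdots\ell_{i_m}$. The set $\{w\mid\ell_w\le\ell_{C_0}\}$ is closed under (W1)–(W3), because the $\ell_i$ are interior maps. It is closed under (W4), because (1) and preservation of joins give
$$\ell_{uabv}\le\ell_u\ell_C\ell_v=\bigvee_{c\in C}\ell_{ucv},$$
and likewise for $ubav$. It therefore contains $W$.

Now $\ell_{A_0C_0}\ell_{B_0C_0}$ is the join of the maps $\ell_i\ell_j$ with $i\in A_0C_0$ and $j\in B_0C_0$. Each of them is below $\ell_{C_0}$: trivially if $i$ or $j$ lies in $C_0$, and by (b) otherwise. The opposite product is treated by reversal. Lemma 2 gives the exchange property, and Proposition 1 shows that the conclusion is admitted.

**Necessity of (a).** Suppose that one of the three sets, say $Z$, is not anchored. Then there is a connected $T$ meeting $Z$ such that every $X\in\mathcal S$ meeting $T$ also meets $T\setminus Z$. Taking $X=I$ shows that $T\setminus Z\ne\emptyset$.

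Let every $\mathcal L_i$ be the four-element Boolean lattice $K=\{0,p,q,1\}$. Define monotone maps $h_i:K\to K$ as follows:

- for $i\in T\setminus Z$, $h_i$ is the identity;
- for $i\in T\cap Z$, $h_i$ fixes $0$ and sends the other elements to $1$;
- for $i\notin T$, $h_i$ is constant.

The set $F=\{(h_i(k))_{i\in I}\mid k\in K\}$ is order-isomorphic to $K$. By Section 2.2 it is the fixpoint set of a monotone operator.

For $X\in\mathcal S$, the preorder $\le_X$ is the order of $K$ if $X$ meets $T$, and relates all pairs otherwise. So $X$ is autonomous. Consider a premise $A\perp B\mid C$. If $C$ meets $T$, then $x=_Cy$ implies $x=y$. If not, then $AC$ or $BC$ misses $T$, and $z=y$ or $z=x$ witnesses the exchange property. Thus all premises are admitted.

However, $p\le_Zq$, while $p\wedge p=p\not\le_Z0=q\wedge p$. So $Z$ is not autonomous, and the conclusion is not admitted.

**Necessity of (b).** Suppose that $a_0b_0\notin W$, where $a_0\in A_0$ and $b_0\in B_0$. By (W2), $W$ is upward closed in the scattered subword order. By Higman's lemma (1952) it has finitely many minimal words, so it is regular. It therefore has only finitely many residuals $w^{-1}W=\{v\mid wv\in W\}$.

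Let $K$ consist of all intersections of residuals $w^{-1}W$ with $w$ nonempty, including the empty intersection $I^*$. Ordered by reverse inclusion, $K$ is a finite lattice whose joins are intersections. Define $\ell_iU=i^{-1}U$. This map preserves intersections and sends $w^{-1}W$ to $(wi)^{-1}W$.

The following facts hold on residuals, and hence on all their intersections.

- Each $\ell_i$ is an interior map, by (W2) and (W3).
- The inequalities (1) hold, by (W4).
- $\bigvee_{i\in I}\ell_i$ is the identity, since $\ell_i$ fixes $w^{-1}W$ when $w$ ends in $i$.

Let $\mathcal L_i=\ell_i(K)$. This is a lattice with the joins of $K$ and with meet $\ell_i(U\wedge V)$. The map $\ell_i:K\to\mathcal L_i$ is a lattice homomorphism, as one sees by applying $\ell_i$ to $\ell_i(U\wedge V)\le\ell_iU\wedge\ell_iV\le U\wedge V$. By the third fact, $U\mapsto(\ell_iU)_{i\in I}$ identifies $K$ with a sublattice $F$ of $\mathcal L$.

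Under this identification, $U\le_iV$ iff $\ell_iU\le V$. So every set $X$ is autonomous, with interior map $\ell_X=\bigvee_{i\in X}\ell_i$. By (1), Lemma 2 and Proposition 1, an operator with fixpoints $F$ admits all premises.

Take $U=a_0^{-1}W$. The empty word belongs to $\ell_cU$ for every $c\in C_0$, by (W1) and (W2). It does not belong to $\ell_{b_0}\ell_{a_0}U=(a_0a_0b_0)^{-1}W$, by (W3). Thus $\ell_{b_0}\ell_{a_0}\not\le\ell_{C_0}$. By Lemma 2, $F$ lacks the exchange property for the conclusion. ∎

**Example 2.** Over $I=\{1,2,3\}$, the premise $\{1,3\}\perp2\mid\emptyset$ does not imply $1\perp2\mid\emptyset$. Condition (b) holds, but $T=\{1,3\}$ shows that $\{1\}$ is not anchored.

Now add the premise $\emptyset\perp\emptyset\mid\{1,2\}$, which just says that $\{1,2\}$ is autonomous. Every connected set containing $1$ avoids $2$, so $X=\{1,2\}$ anchors $\{1\}$. The implication becomes valid.

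**Example 3.** Suppose the premises make $\{a\}$ and $\{b\}$ anchored, and include
$$a\perp b\mid\{c,d\},\qquad a\perp c\mid e,\qquad d\perp b\mid e.$$
Then they imply $a\perp b\mid e$. Indeed, $W(\Sigma,\{e\})$ contains $ac$ and $db$ by (W4), then $acb$ and $adb$ by (W2), then $aabb$ by (W4), and finally $ab$ by (W3).

Condition (b) has a meaning of its own. A *majority operation* satisfies $m(x,x,y)=m(x,y,x)=m(y,x,x)=x$. Call a relation $F\subseteq\prod_{i\in I}D_i$ *majority-closed* if it is closed under the componentwise application of some majority operations on the sets $D_i$. These sets may be infinite.

**Corollary 1.** *The following are equivalent:*

1. *every majority-closed relation with the exchange property for all premises has it for $A_0\perp B_0\mid C_0$;*
2. *the same holds for all sublattices of products of finite lattices;*
3. *condition (b) holds.*

*Proof.* Item 1 implies item 2, because $(x\sqcap y)\sqcup(y\sqcap z)\sqcup(z\sqcap x)$ is a majority operation. Item 2 implies item 3, by the last construction in the proof of Proposition 2.

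Assume item 3, and let $F$ be closed under $m$ and have the exchange property for all premises. For reflexive $m$-closed binary relations $\rho,\tau,\tau'$ on $F$, we have
$$\rho\tau\cap\rho\tau'=\rho(\tau\cap\tau').$$
Indeed, if $x\,\rho\,y\,\tau\,z$ and $x\,\rho\,y'\,\tau'\,z$, then $m(y,y',z)$ is a common intermediate point. The mirror identity also holds, and products and intersections of such relations are again reflexive and $m$-closed.

Let $\theta_X$ be the relation $=_X$ on $F$. For a word $w$, let $\theta_w$ be the product of the $\theta_i$ along $w$. Each premise gives $\theta_C\subseteq\theta_a\theta_b\cap\theta_b\theta_a$ for $a\in A$ and $b\in B$. The identities above give $\bigcap_{c\in C}\theta_{ucv}=\theta_u\theta_C\theta_v$. Hence $\{w\mid\theta_{C_0}\subseteq\theta_w\}$ is closed under (W1)–(W4). By (b),
$$\theta_{C_0}\subseteq\bigcap_{i\in A_0C_0,\ j\in B_0C_0}\theta_i\theta_j=\theta_{A_0C_0}\theta_{B_0C_0},$$
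which is the exchange property. ∎

## 5 Complexity Results

We now determine the cost of deciding $\Sigma\models\sigma$, given $I$, $\Sigma$ and $\sigma$.

### 5.1 Preliminaries on Fast-Growing Complexity

The hyper-Ackermannian class $\mathsf{HAck}=\mathbf F_{\omega^\omega}$ consists of the problems decidable in time $F_{\omega^\omega}(p(n))$ for some multiply recursive $p$. Here $F_{\omega^\omega}$ is the fast-growing function of index $\omega^\omega$. The class is unchanged if an elementary function is applied to the time bound. No $\mathsf{HAck}$-hard problem is decidable in multiply recursive time, and in particular none is primitive recursive. See Schmitz (2016) for these facts.

We use two published results.

**Fact 1** (Schmitz and Schnoebelen 2011, with control function $x\mapsto x^2$; see also Schmitz 2016). *There is a multiply recursive $p$ with the following property. Let $w_0,w_1,\dots$ be words over $n$ letters with $|w_t|\le(n+2)^{2^t}$, none of which is a subword of a later one. Then the sequence has length at most $F_{\omega^\omega}(p(n))$.*

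A *lossy channel system* is a finite automaton that writes messages to, and reads them from, one FIFO channel. Any message in the channel may vanish at any time.

**Fact 2** (Chambart and Schnoebelen 2008; see Schmitz 2016). *It is $\mathsf{HAck}$-hard to decide whether a lossy channel system, started with an empty channel, can reach a given state.*

### 5.2 Arbitrary Premises

The criterion of Proposition 2 is effective, whatever the sizes of the pivots.

**Proposition 3.** *Deciding $\Sigma\models\sigma$ is in $\mathsf{HAck}$.*

*Proof.* Condition (a) can be checked in exponential time. For (b), let $n=|I|$, and let $U_0$ be the set of words containing a letter of $C_0$. Let $U_{t+1}$ be the upward closure of $U_t$ together with all conclusions of (W3) and (W4) whose hypotheses lie in $U_t$. The union of these sets is $W(\Sigma,C_0)$, and it is reached as soon as $U_{t+1}=U_t$.

Suppose the minimal words of $U_t$ have length at most $m$. An instance of (W3) or (W4) has at most $n$ hypotheses. For each of them, fix an embedding of a minimal word of $U_t$, and erase the letters of $u$ and $v$ that no embedding uses. The hypotheses remain in $U_t$, and the conclusion now has length at most $nm+2$.

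It follows that the minimal words of $U_t$ have length at most $(n+2)^t$. They can be computed by exhaustive search, in time elementary in $t$ and the input size.

As long as $U_{t+1}\ne U_t$, choose a minimal word $w_t$ of $U_{t+1}$ outside $U_t$. For $s<t$ we have $w_s\in U_t$, so $w_s$ is not a subword of $w_t$. Also $|w_t|\le(n+2)^{t+1}\le(n+2)^{2^t}$. Fact 1 therefore bounds the number of rounds as required. ∎

For the lower bound, we must simulate a machine by rules that can be read in both directions and that allow every letter to be copied. We first introduce a machine model that tolerates copying.

A *test machine* has a left and a right stack. A configuration is $(q,\alpha,\beta)$, with both stacks written top first. Each transition changes the state and acts on one stack in one of two ways:

- *push $x$* puts $x$ on top;
- *test $x$* requires $x$ on top and leaves the stack unchanged.

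In addition, any stack symbol may be deleted or doubled at any time. The machine *accepts* if a designated state $q_f\ne q_0$ is reachable from $(q_0,\varepsilon,\varepsilon)$.

**Lemma 3.** *Acceptance of test machines is $\mathsf{HAck}$-hard.*

*Proof.* We first simulate a lossy channel system by a two-stack machine with push, pop and deletions. It begins by pushing a marker $\triangleright$ on each stack. Channel content $uv$ is represented by $u$ on the right stack and the reverse of $v$ on the left stack. A write pushes on the left, and a read pops on the right.

In each state of the channel system, the machine may also run the following loop through fresh states:

1. pop $\triangleright$ from the right stack and push it back;
2. move any number of messages from the left stack to the right stack;
3. pop $\triangleright$ from the left stack and push it back.

Each stack contains at most one marker, at its bottom. So a completed loop leaves a subword of $v$ on the right and no message on the left, which only amounts to losing messages. If $u$ is empty, the loop can be run without losses. Thus both systems reach the same states of the channel system.

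Next, take a fresh symbol $\#$. Using fresh intermediate states, replace *push $x$* by *push $\#$; push $x$*, and replace *pop $x$* by *test $x$; test $\#$*. This gives a test machine. It can mimic the two-stack machine by storing $x_1\cdots x_m$ as $x_1\#\cdots x_m\#$ and using deletions to remove tested symbols.

Conversely, call the words in $\#^*x_1^*\#^*\cdots x_m^*\#^*$ the *copies* of $x_1\cdots x_m$. Deletion and doubling preserve being a copy. A simulated push turns a copy of $w$ into a copy of $xw$.

After *test $x$*, a copy of $x_1\cdots x_m$ lies in $x_j^*\#^*\cdots x_m^*\#^*$ for some $j$ with $x_j=x$. It stays in this set under deletion and doubling. After *test $\#$*, it is a copy of $x_{j+1}\cdots x_m$. The two-stack machine reaches that stack by deletions and one pop. So the test machine reaches no additional original states, and Fact 2 applies. ∎

The upper bound is optimal.

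**Proposition 4.** *Deciding $\Sigma\models\sigma$ is $\mathsf{HAck}$-complete. So is the implication problem of Corollary 1.*

*Proof.* Both upper bounds follow from the proof of Proposition 3. For hardness, fix a test machine.

**Construction.** Every letter has a *side* ($L$ or $R$), a *state*, and a *label*, which is a stack symbol or $\varepsilon$. In the table, $t$ is a transition from $q$ to $q'$ that pushes or tests $x$ on side $s$.

| letter | exists for | side | state | label |
|---|---|---|---|---|
| $q^L$ | each state $q$ | $L$ | $q$ | $\varepsilon$ |
| $q^R$ | each state $q$ | $R$ | $q$ | $\varepsilon$ |
| $t$ | each transition | $s$ | $q'$ | $x$ |
| $t^?$ (a *query*) | each test | $s$ | $q$ | $\varepsilon$ |

Let $\bar s$ be the side opposite to $s$. For each transition $t$, take these premises:

- **(P1)** $q^L\perp q^R\mid t$ if $t$ is a push, and $q^L\perp q^R\mid t^?$ if $t$ is a test;
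- **(P2)** if $t$ is a test, $t^?\perp z\mid t$ for every letter $z\ne t$ with side $s$ and label $x$;
- **(P3)** $q^{\bar s}\perp t\mid (q')^{\bar s}$;
- **(P4)** $(q')^{\bar s}\perp t\mid (q')^s$.

Each premise involves three distinct letters, since transitions change the state. The conclusion is $q_0^L\perp q_0^R\mid q_f^R$. To make (a) true, add two fresh letters $d,e$ and the premises $d\perp e\mid i$ for $i=q_0^L,q_0^R,q_f^R$.

Write $w\Rightarrow w'$ if $w'$ arises from $w$ by one of three steps: deleting a letter, doubling a letter, or replacing a factor $ab$ or $ba$ by $c$ for a premise $a\perp b\mid c$. These steps reverse (W2)–(W4). So (b) holds iff $q_0^Lq_0^R\Rightarrow^*q_f^R$. The letters $d,e$ never occur in such a derivation. It remains to show that a derivation exists iff the machine accepts.

**From runs to derivations.** Represent $(q,\alpha,\beta)$ by a word $u\,q^Lq^R\,v$. Here $u$ and $v$ consist of transition letters of sides $L$ and $R$, whose labels spell $\alpha$ and $\beta$ when read outwards. Deletion and doubling of stack symbols are simulated directly.

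By doubling first, we can keep either letter of a replaced factor. So a push $t$ on the right is simulated by
$$q^Lq^R\Rightarrow^*q^Lt\Rightarrow^*(q')^Lt\Rightarrow^*(q')^L(q')^Rt.$$
For a test $t$ on the right with top letter $z$, we have $q^Lq^Rz\Rightarrow^*q^Lt^?z\Rightarrow q^Lt$. The last step uses (P2), or deletes $t^?$ if $z=t$. We then continue as for a push. The left side is symmetric. An accepting run thus produces a word containing $q_f^R$, and the other letters can be deleted.

**From derivations to runs.** Suppose the machine does not accept. Call a configuration *dead* if $q_f$ is unreachable from it. All moves, including deletion and doubling, preserve being dead.

The *tail* of an occurrence of a right letter is the word of labels from that occurrence, inclusive, to the right end. Tails of left letters are read leftwards in the same way. Call a word *safe* if it meets three conditions.

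- **(S1)** It consists of left non-queries, then left queries, then right queries, then right non-queries.
- **(S2)** It does not contain $q_f^R$.
- **(S3)** For every left occurrence with state $p$ and tail $\alpha$, and every right occurrence with state $p'$ and tail $\beta$, at least one of $(p,\alpha,\beta)$ and $(p',\alpha,\beta)$ is dead.

The word $q_0^Lq_0^R$ is safe. We show that every step preserves safety, so that $q_f^R$ is not derivable.

Deleting or doubling a letter changes tails only by deleting or doubling a symbol, and so preserves safety. For the remaining steps, assume by symmetry that the transition $t$ acts on the right.

Consider (P2). By (S1), the replaced factor is $t^?z$, in this order. Replacing it by $t$ preserves (S1) and (S2), and leaves all other tails unchanged. The new letter has the same tail $x\beta$ as $t^?$. If $(q,\alpha,x\beta)$ is dead, then so is its successor $(q',\alpha,x\beta)$. Hence (S3) is preserved.

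In (P1), (P3) and (P4), the replaced factor consists of a left and a right non-query. By (S1), it lies at the boundary between the two sides, and the word contains no queries. Thus (S1) is preserved and the remaining occurrences keep their tails.

Let $\alpha,\beta$ be the tails of the two replaced letters, and let $c$ be the new letter. The tails of the remaining left and right letters are suffixes of $\alpha$ and $\beta$ respectively. It therefore suffices to show that one configuration is dead: the one formed by the state of $c$, the tail of $c$, and whichever of $\alpha,\beta$ is on the opposite side. This gives (S3). It also gives (S2), because the state of $c$ then cannot be $q_f$.

- In (P1), both replaced letters have state $q$, so $(q,\alpha,\beta)$ is dead. This is the required configuration for $c=t^?$. For a push $c=t$, the required configuration is its successor $(q',\alpha,x\beta)$.
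- In (P3) and (P4), the right letter is $t$, so $\beta=x\beta'$. By (S3), one of $(q,\alpha,\beta)$ and $(q',\alpha,\beta)$ is dead. The second is reachable from the first, either by the test $t$ or by the push $t$ followed by a deletion. So $(q',\alpha,\beta)$ is dead in either case. This is the required configuration for $c=(q')^L$. For $c=(q')^R$ we need $(q',\alpha,\beta')$, which follows by a deletion.

Thus (b) holds iff the machine accepts, while (a) always holds. Lemma 3 gives both lower bounds. ∎

In particular, no multiply recursive function of the input size bounds the size of the smallest lattice refuting an invalid implication. Such a bound would let exhaustive search decide implication in multiply recursive time.

### 5.3 Saturated Premises

The high complexity needs statements about proper parts of the lattice, such as those below the root of a conditional independence tree. Without them, a variant of the dependency basis algorithm of Beeri (1980) suffices.

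**Proposition 5.** *If all premises are saturated, then $\Sigma\models\sigma$ is decidable in polynomial time, for arbitrary $\sigma$.*

*Proof.* For $z\in Y\subseteq I$, compute a set $T(z,Y)$ as follows. Start with $T=Y$. Suppose that for some premise $A\perp B\mid C$, the set $T$ misses $C$ but meets both $A$ and $B$. By saturation, $z$ lies in one of $A,B$. Remove the other from $T$, and repeat.

The result is connected. It contains every connected subset of $Y$ that contains $z$, because no step removes an element of such a subset.

For (b), let $W=W(\Sigma,C_0)$. We claim that $ab\in W$ iff $b\notin T(a,I\setminus C_0)$. Induction on (W1)–(W4) shows that $W$ contains no word over a connected set disjoint from $C_0$. This gives one direction.

For the other, we show that $ae\in W$ for all $e\notin T$ throughout the computation. Initially this follows from (W1) and (W2). When a premise removes $e$, we already have $ac\in W$ for all $c$ in its pivot. Then $aae\in W$ by (W4), and $ae\in W$ by (W3).

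For (a), given $Z$ and $z\in Z$, put $T_z=T(z,(I\setminus Z)\cup\{z\})$. We claim that $Z$ fails to be anchored iff, for some $z\in Z$, every $X\in\mathcal S$ containing $z$ meets $T_z\setminus\{z\}$. If this condition holds, then $T_z$ witnesses the failure.

Conversely, let $T$ witness the failure, and choose $z\in T\cap Z$. Every member of $\mathcal S$ that meets $T$ also meets $T\setminus Z$. This applies in particular to pivots, so $(T\setminus Z)\cup\{z\}$ is connected. It is therefore contained in $T_z$, and the condition follows. ∎

## 6 Application to Logic Programs

Partition a finite set of atoms into blocks $\mathcal A_i$, $i\in I$. A program $\mathcal P$ *satisfies* a statement if $\mathcal{IC}_{\mathcal P}$ does, as an operator on $\bigotimes_{i\in I}(2^{\mathcal A_i})^2$. It *admits* the statement if some program over the same atoms, with the same stable fixpoints, satisfies it.

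Write $\gamma=\gamma_{\mathcal P}$, and let $F$ be the fixpoint lattice of the monotone operator $\gamma^2$ on $\bigotimes_{i\in I}2^{\mathcal A_i}$. The stable fixpoints are the pairs $(x,\gamma x)$ with $x\in F$. Say that $\gamma$ *reverses* a preorder $\sqsubseteq$ on $F$ if $x\sqsubseteq y$ implies $\gamma y\sqsubseteq\gamma x$.

Requiring the rewriting to be a program adds one condition to Proposition 1.

**Proposition 6.** *$\mathcal P$ admits $A\perp B\mid C$ iff $\gamma^2$ admits it and $\gamma$ reverses $\le_C$, $\le_{AC}$ and $\le_{BC}$ on $F$.*

*Proof.* For the $\Rightarrow$-direction, note that $F$ and the restriction of $\gamma$ to $F$ depend only on the stable fixpoints. So we may assume that $\mathcal P$ satisfies the statement. A set that is closed for $\mathcal{IC}_{\mathcal P}$ is closed for $\gamma$, by induction on the iteration defining $\gamma$. It is then also closed for $\gamma^2$. If $X$ is closed for $\gamma$ and $x\le_Xy$, then $\gamma y\le\gamma(x\cap y)=_X\gamma x$.

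For the $\Leftarrow$-direction, we first note that every antimonotone map $\delta$ on sets of atoms comes from a program. For every set $y$ and every $p\in\delta(y)$, take the rule with head $p$ and body $\{\mathrm{not}\,q\mid q\notin y\}$. The resulting program $\mathcal P_\delta$ has
$$\mathcal{IC}^l_{\mathcal P_\delta}(x,y)=\bigcup_{y'\supseteq y}\delta(y')=\delta(y).$$
Hence $\gamma_{\mathcal P_\delta}=\delta$ and $\mathcal{IC}_{\mathcal P_\delta}(x,y)=(\delta y,\delta x)$.

Now take the map $R$ of Proposition 1 for $\gamma^2$, and let $\delta=\gamma R$. The map $\delta$ takes values in $F$ and agrees with $\gamma$ on $F$. So $\mathcal P_\delta$ has the same stable fixpoints as $\mathcal P$.

Let $X$ be $AC$ or $BC$. Then $x=_Xy$ implies $Rx=_XRy$, and reversal gives $\delta x=_X\delta y$. Thus $\mathcal P_\delta$ satisfies the statement. ∎

The extra condition does not change the laws.

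**Proposition 7.** *$\Sigma\models\sigma$ iff every normal logic program that admits all premises also admits $\sigma$. Here the programs range over all families of finite blocks indexed by $I$. Hence the criterion of Proposition 2 and the complexity results of Section 5 also hold for programs.*

*Proof.* Suppose that $\Sigma\models\sigma$ and that $\mathcal P$ admits all premises. By Proposition 6, $\gamma^2$ admits them, and therefore admits $\sigma$.

Moreover, $\gamma$ reverses $\le_X$ for all $X\in\mathcal S$. So it reverses the preorders $\sqsubseteq_i$ from the proof of Proposition 2, and also their intersections. By the claim in that proof, it reverses $\le_Z$ for every anchored $Z$. Condition (a) and Proposition 6 now show that $\mathcal P$ admits $\sigma$.

Conversely, let $F$ be the fixpoint lattice of an operator that admits all premises but not $\sigma$. By Proposition 1, the admitted statements depend only on $F$ and the preorders $\le_i$. Replacing each element of $\mathcal L_i$ by its down-set, we may therefore assume that $\mathcal L_i=2^{S_i}$ for disjoint sets $S_i$.

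Let $S=\bigcup_iS_i$. Take the blocks $S_i\cup\overline{S_i}$, where the bar denotes a disjoint copy. Every set of atoms can be written uniquely as
$$\langle x,x'\rangle=x\cup\overline{S\setminus x'}\qquad(x,x'\subseteq S).$$
We have $\langle x,x'\rangle\le_X\langle y,y'\rangle$ iff $x\le_Xy$ and $y'\le_Xx'$.

Define $\delta\langle x,x'\rangle=\langle r_Ix',r_Ix\rangle$, with $r_I$ as in Section 2.2. This map is antimonotone. The fixpoint lattice of $\delta^2$ is $F\times F^{\mathrm{op}}$. On it, $\delta$ swaps the two coordinates, and so reverses every $\le_X$.

Autonomy and the exchange property hold in $F\times F^{\mathrm{op}}$ exactly when they hold in $F$. By Propositions 1 and 6, the program $\mathcal P_\delta$ admits all premises but not $\sigma$. ∎

## 7 Related Work

The closest work is that of Heyninck (2024), who introduced the independence notion and proved that it decomposes fixpoints. His work builds on the splitting theory of Vennekens, Gilis and Denecker (2006), where our closed sets appear as lower strata. Both papers derive properties of fixpoints from the structure of a given operator. Proposition 1 also goes in the opposite direction. We know of no earlier treatment of the resulting implication problem.

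The exchange property is the embedded multivalued dependency of Fagin (1977), and corresponds to the logical independence of Darwiche (1997). Its implication problem is undecidable, also over finite relations (Herrmann 1995), as is its probabilistic counterpart (Li 2023; Kühne and Yashfe 2022). Known decidable cases restrict the statements, for instance to saturated ones (Beeri 1980; Geiger and Pearl 1993), or bound the domains in advance (see Makowski 2024). Proposition 3 needs neither restriction, and relies instead on the lattice structure that monotonicity gives the fixpoints. The lattice-theoretic method of Niepert, Van Gucht and Gyssens (2008) concerns sets of variables, not lattices of solutions.

Commuting congruences of lattices are a classical topic (Iqbalunnisa 1966), and Gehrke and van Gool (2018) relate commuting congruences to sheaf representations. We claim no novelty for Lemmas 1 and 2. The relational identity used in Corollary 1 is a standard consequence of a majority operation, in the spirit of Baker and Pixley (1975).

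Our word calculus is related to substructural logics with weakening. The use of Higman's lemma to obtain finite countermodels follows Blok and van Alten (2005), and the saturation procedure follows Abdulla and Jonsson (1996). Greati and Ramanayake (2024) proved that deducibility in the full Lambek calculus with weakening is $\mathsf{HAck}$-complete, also using lossy channel systems. Their lower bound does not directly apply here, since independence statements force idempotent letters and symmetric rules. Lemma 3 and the invariant (S1)–(S3) deal with these two restrictions.

## 8 Conclusion

Once monotone operators on finite lattices are identified by their fixpoints, algebraic conditional independence has a complete and decidable theory. Implication reduces to a combinatorial condition and a word calculus. It is polynomial for saturated premises and hyper-Ackermann-complete in general. The same theory governs normal logic programs under their four-valued stable fixpoints.

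Several questions remain open. Our treatment of autonomy uses finiteness, so Proposition 2 does not cover operators on infinite lattices. The program constructed in Proposition 6 can be exponentially large, and it would be useful to know when a small rewriting exists. Finally, comparing programs only by their consistent or two-valued stable fixpoints allows more rewritings, and may lead to different laws.
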